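# Implicit Dimension Reduction in Logit Stick-Breaking Mixtures for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the regression relationships that the Kang–Kottas mixture of continuation-ratio logits models can learn when the number of covariates $p$ grows with the sample size $n$. For Gaussian covariates and any smooth truth, the mixture behaves as a multi-index model. Up to an arbitrarily small error, its average predictive risk is at most the information lost by the best reduction of the covariates to order $\log n$ linear indices. It is at least the information lost by the best reduction to polylogarithmically many indices. For dense additive effects, we locate a transition at $\log n\asymp\sqrt p$, below which the model gains nothing from the nonlinear effects. For dense pairwise interactions with coefficient matrix $A$ and a response with $C$ categories, we obtain the exact threshold for posterior consistency, $\log n\sim(C-1)\|A\|_*/4$, where $\|A\|_*$ is the nuclear norm. The main tool is a dimension-free inequality for mixtures with log-concave weights, which also covers probit, tree-structured and softmax weights.

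## 1 Introduction

Ordinal regression relates a response with $C$ ordered categories to a vector of $p$ covariates. Parametric models let the covariates act through a few linear combinations. Semiparametric models replace these by sums of univariate functions (e.g., Chib and Greenberg, 2010), and fully nonparametric methods aim to remove both restrictions.

A popular route to that goal is a mixture of simple regressions with covariate-dependent stick-breaking weights (Rodríguez and Dunson, 2011; Rigon and Durante, 2021). Kang and Kottas (2022) developed it for ordinal responses. Their weights and their kernel are both products of logistic functions of linear predictors, so any further structure must come from mixing. They offer the model as free of linearity and additivity assumptions, and as an alternative to joint density models (DeYoreo and Kottas, 2018), which are hard to fit with many covariates. Their support theorem, however, concerns finitely many covariate values in a fixed dimension. It does not say what can be learned when $p$ is large.

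The asymptotic theory for related mixtures leaves this question open. It treats a fixed dimension (Pati et al., 2013; Norets and Pelenis, 2014; Norets and Pati, 2017), or a truth that is itself a mixture of the assumed form (Bariletto et al., 2026; Li et al., 2026). Tan et al. (2021) showed that axis-aligned regression trees estimate additive functions inefficiently, but their argument relies on a single partition into rectangles.

The closest results come from convex geometry. Building on Nazarov (2003), De et al. (2023) showed that approximating the Euclidean ball in Gaussian measure by a polytope takes $2^{\Theta(\sqrt p)}$ facets. Approximation by functions of few directions, in the spirit of Friedgut (1998), has been studied for convex sets and norms (De et al., 2021, 2024; Nadimpalli, 2026). These results concern a single convex object, whereas a mixture assigns unrelated response distributions to many overlapping regions.

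We show that the Kang–Kottas model performs an implicit dimension reduction, although nothing in its prior asks for one. For a smooth truth, it predicts no better than the best function of polylogarithmically many linear indices, and on average as well as the best function of order $\log n$ indices (Theorem 1). Dense additive models then require $\exp\{\Theta(\sqrt p)\}$ observations (Theorem 2). For quadratic logits with a binary response, and for pairwise interactions with any $C$, we identify the constant in the exponent (Theorem 3). To our knowledge, no such characterization or threshold was available for covariate-dependent mixtures.

Section 2 develops the general theory, and Section 3 treats additive and quadratic truths. Section 4 discusses scope and limitations. All proofs are in the Supplementary Material.

## 2 General theory

### 2.1 From the mixture model to log-concave weights

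Let $x\in\mathbb R^p$, $\mathbf x=(1,x^T)^T$ and $\varphi(z)=e^z/(1+e^z)$. The continuation-ratio probabilities are
$$\Psi_j(\theta)=\varphi(\theta_j)\prod_{k<j}\varphi(-\theta_k),\qquad j=1,\dots,C,$$
for $\theta\in\mathbb R^{C-1}$, with $\varphi(\theta_C)\equiv1$. The general model of Kang and Kottas (2022) is
$$\pi_j(x)=\sum_{\ell\ge1}\omega_\ell(x)\Psi_{j\ell}(x),\qquad \omega_\ell(x)=\varphi(\mathbf x^T\gamma_\ell)\prod_{h<\ell}\varphi(-\mathbf x^T\gamma_h),\tag{1}$$
where $\Psi_{j\ell}(x)=\Psi_j(\mathbf x^T\beta_{1\ell},\dots,\mathbf x^T\beta_{C-1,\ell})$. We use their baseline prior $\Pi$. It has independent $\gamma_\ell\sim N(0,\sigma^2I)$ and, independently for each $j$,
$$\beta_{j\ell}\mid\mu_j,\Sigma_j\overset{iid}{\sim}N(\mu_j,\Sigma_j),\qquad \mu_j\mid\Sigma_j\sim N(0,\Sigma_j/(p+3)).$$
Here $\Sigma_j$ is inverse Wishart with $p+3$ degrees of freedom and mean $\sigma^2I$. They take $\sigma=10$, and we allow any fixed $\sigma>0$. The letter $c$ denotes positive constants that depend only on $C$ and $\sigma$.

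The data are $n$ independent copies of $(X,Y)$, where $X\sim N(0,I_p)$ and $\Pr(Y=j\mid X=x)=\pi^0_j(x)$. Functions of $x$ are integrated against the law of $X$, and $\mathrm E_0$ denotes expectation over the data. Write
$$\mathrm{KL}(\pi^0,\pi)=\sum_j\mathrm E\,\pi^0_j\log(\pi^0_j/\pi_j),\qquad \|\pi-\pi^0\|_1=\sum_j\mathrm E|\pi_j-\pi^0_j|.$$
With $\hat\pi_n$ the posterior mean, the predictive risk and its sequential average are
$$R_n=\mathrm E_0\,\mathrm{KL}(\pi^0,\hat\pi_n),\qquad \bar R_n=\frac1n\sum_{m=0}^{n-1}R_m .$$

Let $\mathcal S_\Lambda$ be the Gaussian Sobolev class of regression functions with $\sum_j\mathrm E|\nabla\pi^0_j|^2\le\Lambda^2$. This class can be learned to any fixed accuracy from $p^{O(1)}$ observations, by estimating Hermite coefficients up to a fixed degree. The obstacles found below therefore come from the model.

For a linear subspace $V$, let $X_V$ be the projection of $X$ on $V$, and set
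$$\pi^V=\mathrm E(\pi^0\mid X_V),\qquad D_V=\mathrm{KL}(\pi^0,\pi^V),\qquad D(r)=\inf_{\dim V\le r}D_V .$$
Thus $D(r)$ is the information about $Y$ that is lost by the best reduction of $X$ to $r$ linear indices.

Call $\pi$ a *log-concave mixture* if $\pi(x)=\sum_iw_i(x)\vartheta_i$, where the $\vartheta_i$ are countably many fixed probability vectors, and the $w_i\ge0$ are log-concave and sum to one almost everywhere. With $\alpha_i=\mathrm Ew_i$, define its *complexity* as
$$H=\Big\{\sum_i\alpha_i\log^2(e/\alpha_i)\Big\}^{1/2}.$$
A mixture with $L$ terms has $1\le H\le\log(eL)$. Model (1) is a log-concave mixture, with weights $\omega_\ell\Psi_{j\ell}$ attached to the unit vectors, because each such weight is a product of logistic factors.

### 2.2 Model properties

For $0<\rho<1$, let $T_\rho f(x)=\mathrm Ef(\rho x+\sqrt{1-\rho^2}\,X)$. The first result confines the gradient of a smoothed mixture to multiples of one set of small Gaussian width. This is the kind of gradient complexity introduced by Eldan (2018).

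**Lemma 1.** *Let $\pi$ be a log-concave mixture of complexity $H<\infty$. There are a seminorm $\|\cdot\|_{\mathcal K}$ on $\mathbb R^p$ with $\mathrm E\|X\|_{\mathcal K}\le2$, and a function $F\ge0$ with $\|F\|_2\le3H/(1-\rho)$, such that*
$$|z^T\nabla T_\rho\pi_j(x)|\le F(x)\,\|z\|_{\mathcal K}\qquad\text{for almost all }x\text{ and all }z,\ j.$$

It follows that the mixture is nearly uncorrelated with any smooth function whose variation is spread over many directions. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Proposition 1.** *Let $f$ be a coordinate of a log-concave mixture of complexity $H$. Suppose that $\mathrm E(t\mid X_V)=0$ and $\mathrm E|\nabla t|^2\le1$, and let $k\ge2$ be an integer.*

*(a) If $\|\partial_ut\|_{\psi_2}\le\delta$ for all unit $u\perp V$, then $|\mathrm Eft|\le k^{-1/2}+ckH\delta$.*

*(b) If $\|\partial_ut\|_2\le\delta$ for all unit $u\perp V$, then $|\mathrm Eft|\le3k^{-1/2}+ck^2H\delta^{1/(k-1)}$.*

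These bounds are linear in $H$, so they pass to averages of mixtures, such as posterior means. The relevant directions are described by the gradient outer product matrix $\Omega=\sum_j\mathrm E\,\nabla\pi^0_j(\nabla\pi^0_j)^T$, familiar from dimension reduction (Samarov, 1993).

**Proposition 2.** *For all $\epsilon\in(0,1)$ and $\Lambda>0$ there is a constant $\kappa$, not depending on $p$, with the following property. Let $\pi^0\in\mathcal S_\Lambda$, and let $\bar\pi$ be the mean of a random log-concave mixture whose expected complexity is at most $\bar H$. Then*
$$\mathrm{KL}(\pi^0,\bar\pi)\ge D_V-\epsilon$$
*in each of the following cases.*

*(a) $\|\partial_u\pi^0_j\|_{\psi_2}\le1/(\kappa\bar H)$ for all $j$ and all unit $u\perp V$.*

*(b) $V$ is spanned by $\min(r,p)$ leading eigenvectors of $\Omega$, where $r\ge\kappa\bar H^\kappa$.*

### 2.3 Posterior complexity and prior mass

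The mixture is infinite, but the prior limits how far along the stick the posterior can go. Let $\bar\omega_\ell=\mathrm E\,\omega_\ell(X)$, and let $\bar\ell=\sum_\ell\ell\,\bar\omega_\ell$ be the mean component label of a new observation.

**Lemma 2.** *For every $\pi^0$, $p$ and $n\ge0$,*
$$\mathrm E_0\mathrm E(\bar\ell\mid\mathrm{data})\le c(1+n\sqrt p),\qquad \mathrm E_0\mathrm E(H\mid\mathrm{data})\le c\log(e+np).$$

In the other direction, the prior gives adequate mass to ratios of Laplace transforms. Let $(\xi,\vartheta)$ be a random pair, where $\xi\in\mathbb R^{p+1}$, $\vartheta$ is a probability vector, and $\mathrm E_\xi e^{2\mathbf x^T\xi}<\infty$ for every $x$. Here $\mathrm E_\xi$ is expectation over the pair. For $0<s\le1$, put
$$g(x)=\frac{\mathrm E_\xi(e^{\mathbf x^T\xi}\vartheta)}{\mathrm E_\xi e^{\mathbf x^T\xi}},\qquad J_s(x)=\frac1s\log\frac{\mathrm E_\xi e^{(1+s)\mathbf x^T\xi}}{(\mathrm E_\xi e^{\mathbf x^T\xi})^{1+s}}.\tag{2}$$

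**Proposition 3.** *Suppose that the slope part of $\xi$ lies in $V$ and that, for some $0<\eta\le1/2$, $J\ge0$ and $B\ge1$,*
$$\|g-\pi^V\|_1\le\eta,\qquad \Pr\{J_s(X)>J\}\le\eta,\qquad \mathrm E_\xi e^{|\xi|/B}\le2.$$
*Let $M=\lceil e^J\eta^{-2/s}\rceil$ and $\Xi=B\eta^{-1}\log(pM)$. Then*
$$\Pi\{\mathrm{KL}(\pi^0,\pi)\le D_V+c\sqrt\eta\}\ge\exp(-pM\Xi^c),\qquad \bar R_n\le D_V+c\sqrt\eta+\frac{pM\Xi^c}{n}.$$

The proof combines three known ideas. The choice of $M$ follows the importance sampling principle of Chatterjee and Diaconis (2018). Normalized weights are imitated by repeated small breaks of the stick, as in Norets and Pelenis (2014). The passage from prior mass to average risk is Barron's information bound (see Yang and Barron, 1999).

### 2.4 Assessing model flexibility

These results combine into a two-sided description of the risk, valid for every smooth truth.

**Theorem 1.** *For all $\epsilon\in(0,1)$ and $\Lambda>0$ there is a constant $\kappa$ such that, whenever $n\ge\kappa$, $p\le n^{1-\epsilon}$ and $\pi^0\in\mathcal S_\Lambda$,*
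$$D\big((\log n)^\kappa\big)-\epsilon\ \le\ \min_{m\le n}R_m\ \le\ \bar R_n\ \le\ D\big(\kappa^{-1}\log n\big)+\epsilon .$$

By the upper bound, the baseline prior adapts to an unknown index space, even when $p$ is almost as large as $n$. By the lower bound, structure that needs more than polylogarithmically many indices is lost.

A positive lower bound also rules out posterior consistency in $\|\cdot\|_1$. Indeed, Proposition 2 still applies after $\hat\pi_n$ is mixed with a small multiple of the uniform distribution, and the divergence is then uniformly continuous in $\|\cdot\|_1$.

On the quasi-polynomial scale, the two bounds give a necessary and sufficient condition.

**Corollary 1.** *For a sequence of truths in $\mathcal S_\Lambda$, indexed by $p$, the following are equivalent.*

*(i) For each $\epsilon>0$ there is an $a$ such that, for all large $p$, $R_n\le\epsilon$ for some $n\le\exp\{(\log p)^a\}$.*

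*(ii) For each $\epsilon>0$ there is an $a$ such that, for all large $p$, $D((\log p)^a)\le\epsilon$.*

The exponent in the lower bound of Theorem 1 cannot be a universal constant, because different components can use different directions.

**Proposition 4.** *Let $C=2$. For every $a>0$ there are $\Lambda$ and a sequence of truths in $\mathcal S_\Lambda$, with $p$ polylogarithmic in $n$, such that $\bar R_n\to0$ and $\liminf D((\log n)^a)>0$.*

## 3 Specific models for ordinal regression

We now take the truth to be a continuation-ratio model with nonlinear logits,
$$\pi^0(x)=\Psi(\theta(x)),\qquad \theta_j(x)=a_j+b_j^Tx+q_j(x),\qquad |a_j|,\,|b_j|\le\Lambda.\tag{3}$$
The dimension and the truth may change with $n$, while $\Lambda$ is fixed.

### 3.1 The additive model

Let $q_j(x)=p^{-1/2}\sum_{i=1}^ph_{ji}(x_i)$, where each $h_{ji}$ is $\Lambda$-Lipschitz and $\mathrm Eh_{ji}=\mathrm Eh_{ji}'=0$. The centering assigns constant and linear effects to $a_j$ and $b_j$. The scaling keeps the total nonlinear effect of order one. Let $V_0$ be the span of $b_1,\dots,b_{C-1}$.

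**Theorem 2.** *Under the additive model, as $n\to\infty$:*

*(a) If $\log n/\sqrt p\to0$ and $p\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\bar R_n=D_{V_0}+o(1)$ and $R_n\ge D_{V_0}-o(1)$.*

*(b) If $\log n/\sqrt p\to\infty$, then $\bar R_n\to0$.*

The learning curve therefore has a long plateau. The model exploits the linear indices from $p^{1+\epsilon}$ observations onward, and makes no further progress until $\log n$ is of order $\sqrt p$. For example, let all $b_j$ vanish and all $h_{ji}$ equal one nonzero function. The plateau is then the risk of ignoring the covariates, which has a positive limit by the central limit theorem.

### 3.2 The quadratic model

Let $q_j(x)=(x^TAx-\operatorname{tr}A)/2$ for every $j$, where $A$ is symmetric and
$$\|A\|_{\rm op}\le\Lambda/\sqrt p,\qquad \|A\|_F\ge1/\Lambda .$$
Write $A=A_+-A_-$ for the decomposition into positive and negative spectral parts, and put
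$$\underline\tau=\tfrac12\max\{\operatorname{tr}A_+,\,(C-1)\operatorname{tr}A_-\},\qquad \bar\tau=\tfrac{C-1}2\max\{\operatorname{tr}A_+,\,\operatorname{tr}A_-\}.$$
Both are of exact order $\sqrt p$, since $\|A\|_F^2/\|A\|_{\rm op}\le\|A\|_*\le p\|A\|_{\rm op}$.

**Theorem 3.** *Under the quadratic model, as $n,p\to\infty$:*

*(a) If $\limsup(\log n)/\underline\tau<1$, then $\liminf\mathrm E_0\|\hat\pi_n-\pi^0\|_1>0$, so the posterior is inconsistent.*

*(b) If $\liminf(\log n)/\bar\tau>1$, then $\mathrm E_0\Pi(\|\pi-\pi^0\|_1>\epsilon\mid\mathrm{data})\to0$ for every $\epsilon>0$.*

The thresholds coincide if $C=2$, and for every $C$ if $\operatorname{tr}A\le0$. In particular, for pairwise interactions $\sum_{i<k}A_{ik}x_ix_k$, consistency sets in at
$$\log n\sim\frac{C-1}{4}\,\|A\|_*,$$
whatever the prior scale $\sigma$. Each additional response category thus raises the logarithm of the required sample size by $\|A\|_*/4$, to first order.

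## 4 Discussion

The product-of-logistics structure that makes model (1) convenient to fit also makes its weights log-concave, and this determines what it can learn from many covariates. It is well suited to nonlinear functions of a few unknown indices. It is poorly suited to many small nonlinear effects, even additive ones.

Proposition 2 uses neither the logistic link nor the prior. It applies to any average of log-concave mixtures with polynomially many terms. This includes mixtures with linear predictors and probit, softmax or tree-structured weights (Horiguchi et al., 2022), and with cumulative probit or logit kernels. To escape the bound, one must give up log-concavity. Nonlinear basis functions in the predictors do so, as do the component-specific covariances of DeYoreo and Kottas (2018).

Three limitations remain. The covariates are Gaussian. The upper bounds in Theorems 1 and 2 concern the average risk $\bar R_n$, and only Theorem 3 asserts concentration of the posterior itself. Finally, Theorem 2(a) shows that $\kappa^{-1}\log n$ in Theorem 1 cannot be replaced by $(\log n)^a$ with $a>2$, but we do not know the best exponent in $[1,2]$.

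# Supplementary Material

## S1 Standard results

Let $X$ and $G$ be independent standard normal vectors.

**(F1)** The operator $T_\rho$ preserves log-concavity (Prékopa, 1973). A probability density that is a log-concave multiple of the standard normal density has covariance at most $I$ (Brascamp and Lieb, 1976).

**(F2)** For $f,g\ge0$ and $s=1-\rho$, we have $\mathrm E(fT_\rho g)\ge(\mathrm Ef^s)^{1/s}(\mathrm Eg^s)^{1/s}$ (Borell, 1982).

**(F3)** If $\|u^TZ\|_{\psi_2}\le\delta|u|$ for all $u$, then $(\mathrm E\|Z\|^2)^{1/2}\le c\delta\,\mathrm E\|X\|$ for every seminorm. This is the moment form of the sub-Gaussian comparison theorem (Talagrand, 1987; Vershynin, 2018, Section 8.6).

**(F4)** A polynomial $\zeta$ in $X$ of degree at most $d$ satisfies $\|\zeta\|_q\le q^{d/2}\|\zeta\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). If $t^{\le k}$ is the Hermite expansion of $t$ up to degree $k$, Parseval's identity gives
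$$\|t-t^{\le k}\|_2\le k^{-1/2}\|\nabla t\|_2,\qquad \|t-T_\rho t\|_2\le(1-\rho)^{1/2}\|\nabla t\|_2 .$$

**(F5)** For Gaussian Sobolev functions (Bobkov et al., 2001),
$$\operatorname{Cov}(f,t)=\int_0^1\mathrm E\,\nabla f(X)^T\nabla t\big(sX+\sqrt{1-s^2}\,G\big)\,ds .$$

**(F6)** For symmetric $S$ with $\|S\|_{\rm op}\le1/2$, diagonalization gives
$$\log\mathrm E\exp\{u^TX+(X^TSX-\operatorname{tr}S)/2\}\le|u|^2+\|S\|_F^2 .$$

## S2 Proofs of theoretical results

### S2.1 Proof of Lemma 1

Discard terms with $\alpha_i=0$, and let $v_i=T_\rho w_i$. Each $v_i$ is smooth, strictly positive and log-concave by (F1), and $\sum_iv_i\equiv1$. Also,
$$\nabla v_i(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathrm E\big\{w_i\big(\rho x+\sqrt{1-\rho^2}\,G\big)G\big\}.\tag{S1}$$
Hence $\sum_i\nabla v_i$ converges absolutely and equals zero.

Put $s=1-\rho$ and $\lambda_i=s^{-1}\log(8/\alpha_i^2)$. Let $e_i=\Pr\{v_i(X)<e^{-\lambda_i}\}$. Apply (F2) to the indicator of this event and to $w_i$. Since $w_i^s\ge w_i$, we get $e^{-\lambda_i}\ge(e_i\alpha_i)^{1/s}$, so $e_i\le\alpha_i/8$. Therefore
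$$\mathcal K=\{y:\ v_i(y)\ge e^{-\lambda_i}\text{ and }v_i(-y)\ge e^{-\lambda_i}\text{ for all }i\}$$
is closed, symmetric and convex, with Gaussian measure at least $3/4$.

A symmetric slab of half-width one has measure less than $3/4$, so $\mathcal K$ contains the unit ball. Its gauge $\|\cdot\|_{\mathcal K}$ is thus a 1-Lipschitz seminorm. The median and the variance of $\|X\|_{\mathcal K}$ are at most one, so its mean is at most two.

For $y\in\mathcal K$ and any $x$, concavity and $\log v_i(x)\le0$ give
$$-\lambda_i\le\log v_i(\pm y)\le(\pm y-x)^T\nabla v_i(x)/v_i(x).$$
Thus $|y^T\nabla v_i(x)|\le\lambda_iv_i(x)-x^T\nabla v_i(x)$. The last term sums to zero over $i$, so
$$\sum_i|y^T\nabla v_i(x)|\le F(x):=\sum_i\lambda_iv_i(x).$$
Since $T_\rho\pi_j=\sum_i\vartheta_{ij}v_i$, the gradient bound follows by homogeneity. Finally, Jensen's inequality gives $\mathrm EF^2\le\sum_i\alpha_i\lambda_i^2\le9H^2/s^2$. ∎

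### S2.2 Proof of Proposition 1

Take $\rho=1-1/k$. By (F4) and the symmetry of $T_\rho$, we have $|\mathrm Eft-\mathrm E(T_\rho f)t|\le k^{-1/2}$. Let $P$ be the projection on $V^\perp$, and define
$$Z(x)=\int_0^1\mathrm E\,P\nabla t\big(x_V+sPx+\sqrt{1-s^2}\,PG\big)\,ds .$$
Applying (F5) conditionally on $X_V$ gives $\mathrm E(T_\rho f)t=\mathrm E\,Z^T\nabla T_\rho f$. By Jensen's inequality, $\mathrm E|Z|^2\le1$, and $u^TZ$ inherits the assumed bound $\delta$ for every unit vector $u$.

If a field $Z'$ satisfies $\|u^TZ'\|_{\psi_2}\le\delta'$ for all unit $u$, then Lemma 1, the Cauchy–Schwarz inequality and (F3) give
$$\mathrm E|Z'^T\nabla T_\rho f|\le\|F\|_2\,(\mathrm E\|Z'\|_{\mathcal K}^2)^{1/2}\le ckH\delta'.\tag{S2}$$
Taking $Z'=Z$ proves (a).

For (b), first replace $t$ by $t^{\le k}$, at a cost of $k^{-1/2}$. This preserves the assumptions, because Hermite truncation commutes with $\mathrm E(\cdot\mid X_V)$ and $\partial_u(t^{\le k})=(\partial_ut)^{\le k-1}$. Now $Z$ is a polynomial field of degree at most $d=k-1$.

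Let $Z'=Z\mathbf 1\{|Z|\le k\}$. For unit $u$ we have $|u^TZ'|\le k|u^TZ|^{1/d}$, so (F4) gives
$$\|u^TZ'\|_q\le k\|u^TZ\|_q^{1/d}\le k\sqrt q\,\delta^{1/d},\qquad q\ge2 .$$
Thus (S2) applies with $\delta'=ck\delta^{1/d}$. Formula (S1), applied to $f$, gives $|\nabla T_\rho f|\le\sqrt k$. Since $\mathrm E|Z-Z'|\le1/k$, the truncation costs at most $k^{-1/2}$. Adding the errors proves (b). ∎

### S2.3 Proof of Proposition 2

Let $\eta=\epsilon/(2C)$ and $t_j=(\pi^0_j-\pi^V_j)/(\pi^V_j+\eta)$. Then
$$\mathrm{KL}(\pi^0,\bar\pi)=D_V-\sum_j\mathrm E\,\pi^0_j\log\frac{\pi^V_j+\eta}{\pi^V_j}-\sum_j\mathrm E\,\pi^0_j\log\frac{\bar\pi_j}{\pi^V_j+\eta}.$$
Conditioning on $X_V$ bounds the first sum by $C\eta$. For the second, use $\log z\le z-1$ and $\pi^0_j/(\pi^V_j+\eta)\le1+t_j$. This gives
$$\mathrm{KL}(\pi^0,\bar\pi)\ge D_V-\epsilon/2-\sum_j\mathrm E\,\bar\pi_jt_j.\tag{S3}$$

We have $\mathrm E(t_j\mid X_V)=0$. Since $\|\nabla\pi^V_j\|_2\le\Lambda$, we also have $\|\nabla t_j\|_2\le\Lambda':=3\Lambda/\eta^2$. For $u\perp V$, $|\partial_ut_j|\le|\partial_u\pi^0_j|/\eta$.

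Choose $k\ge2$ with $3C\Lambda'k^{-1/2}\le\epsilon/4$. Apply Proposition 1 to $t_j/\Lambda'$ and average over the random mixture.

In case (a), the sum in (S3) is at most $\epsilon/4+ck/(\eta\kappa)$.

In case (b), $\operatorname{tr}\Omega\le\Lambda^2$ implies $\|\partial_u\pi^0_j\|_2\le\Lambda/\sqrt r$ for unit $u\perp V$. We may therefore take $\delta=r^{-1/2}$, and the sum is at most
$$\epsilon/4+c\Lambda'k^2\bar H\,r^{-1/(2k-2)}.$$
Since $\bar H\ge1$, both bounds are at most $\epsilon/2$ when $\kappa$ is large. ∎

### S2.4 Proof of Lemma 2

By symmetry, the prior mean of $\omega_\ell(x)$ is $2^{-\ell}$. Hence $\sum_\ell\bar\omega_\ell=1$ almost surely, and Jensen's inequality gives
$$\mathrm E_\Pi(3/2)^{\bar\ell}\le\sum_\ell(3/4)^\ell=3.$$
Let $Q_n=\int\prod_i\pi_{Y_i}(X_i)\,d\Pi$. The likelihood is at most one, so the posterior has density at most $1/Q_n$ with respect to $\Pi$. Therefore
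$$\mathrm E(\bar\ell\mid\mathrm{data})\le\log(3/Q_n)/\log(3/2).$$
Use Jensen's inequality, $\pi_j\ge\omega_1\Psi_{j1}$ and $-\log\varphi(z)\le\log2+|z|$ to obtain
$$\mathrm E_0(-\log Q_n)\le n\Big(C\log2+\mathrm E_\Pi|\gamma_1|+\sum_j\mathrm E_\Pi|\beta_{j1}|\Big)\le cn\sqrt p .$$
This proves the first bound.

Let $\alpha_{j\ell}=\mathrm E\,\omega_\ell\Psi_{j\ell}$. The terms with $\alpha_{j\ell}<\ell^{-4}$ contribute at most $c$ to $H^2$, since $\alpha\log^2(e/\alpha)\le c\sqrt\alpha$. By concavity, the others contribute at most
$$16\sum_\ell\bar\omega_\ell\log^2(e\ell)\le16\log^2(e\bar\ell).$$
Thus $H\le c\log(e\bar\ell)$, and Jensen's inequality gives the second bound. ∎

### S2.5 Proof of Proposition 3

**Step 1: a finite sum.** Draw independent copies $(\xi_m,\vartheta_m)$, $m\le M$, and define
$$U(x)=\frac{\sum_me^{\mathbf x^T\xi_m}\vartheta_m}{M\,\mathrm E_\xi e^{\mathbf x^T\xi}},\qquad S(x)=\sum_me^{\mathbf x^T\xi_m},\qquad \tilde g(x)=\frac{\sum_me^{\mathbf x^T\xi_m}\vartheta_m}{S(x)}.$$
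Independent centered variables satisfy $\mathrm E|\sum W_m|^{1+s}\le2\sum\mathrm E|W_m|^{1+s}$ (von Bahr and Esseen, 1965). Hence, if $J_s(x)\le J$,
$$\mathrm E_\xi|U_j(x)-g_j(x)|^{1+s}\le8M^{-s}e^{sJ}\le8\eta^2 .$$
Since $\tilde g$ is $U$ normalized to sum to one, $|\tilde g-g|_1\le2|U-g|_1$. Thus $\mathrm E_\xi\|\tilde g-g\|_1\le c\eta$.

Also, $\max_m|\xi_m|\le B_1:=B\log(8M)$ with probability at least $3/4$. By Markov's inequality, we can fix a realization with this property and with $\|\tilde g-\pi^V\|_1\le c\eta$.

**Step 2: a stick-breaking sequence.** Let
$$B_2=\Big\lceil\log M+B_1\big\{1+\sqrt{2\log(2M/\eta)}\big\}\Big\rceil .$$
The Gaussian tail bound shows that $\mathcal G=\{x:|\log S(x)|\le B_2\}$ has probability at least $1-\eta$.

A *round at level $i$* is a block of $M$ components whose breaking logits are $\mathbf x^T\xi_m+i+\log\eta$, $m\le M$. List $N=\lceil e/\eta^2\rceil$ rounds at each level $i=-B_2,\dots,B_2$, in increasing order of level. The odds in a round sum to $o_i=\eta e^iS(x)$.

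Fix $x\in\mathcal G$. Some level has $o_i\in(\eta/e,\eta]$, and the probability of passing all its rounds is at most $(1+\eta/e)^{-N}\le\eta$. So, with probability at least $1-\eta$, allocation occurs in a round with $o_i\le\eta$.

Given that such a round is reached, allocation within it has probability at most $o_i$. Allocation to its $m$th component has probability at least $e^{-o_i}o_i\,e^{\mathbf x^T\xi_m}/S(x)$. Hence the $m$th components of all rounds have total weight at least $(1-\eta)^2e^{\mathbf x^T\xi_m}/S(x)$.

Give these components the constant kernel $(1-\eta)\vartheta_m+(\eta/C)\mathbf 1$. Its continuation-ratio logits are bounded by $\log(C/\eta)$. Before all rounds, place one component with constant weight $\eta$ and the uniform kernel.

We now have $L\le M\Xi^c$ components, with coefficient vectors of norm at most $\Xi^c$. Their contribution $\pi^*$ to (1) depends only on $x_V$. It satisfies $\pi^*_j\ge\eta/C$ everywhere and $\pi^*_j\ge(1-\eta)^4\tilde g_j$ on $\mathcal G$. Thus $\sum_j\mathrm E(\pi^V_j-\pi^*_j)_+\le c\eta$.

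For $a\in[0,1]$ and $b\in(0,1]$, we have $a\log(a/b)\le(a-b)_+\log(e/b)$. Conditioning on $X_V$ therefore gives
$$\sum_j\mathrm E\,\pi^0_j\log\frac{\pi^0_j}{\pi^*_j}=D_V+\sum_j\mathrm E\,\pi^V_j\log\frac{\pi^V_j}{\pi^*_j}\le D_V+c\sqrt\eta .$$

**Step 3: prior mass.** Put $d=p+1$. Let $\mathcal B$ be the event that every coefficient of the first $L$ components is within $\varrho=\eta/\{(L+C)d\}$ of its value above. Since $\log\varphi$ is 1-Lipschitz, on $\mathcal B$ we have
$$\pi_j(x)\ge e^{-(L+C)\varrho|\mathbf x|_1}\pi^*_j(x).$$
As $\mathrm E|\mathbf X|_1\le d$, it follows that $\mathrm{KL}(\pi^0,\pi)\le D_V+c\sqrt\eta$ on $\mathcal B$.

On this box, the prior density of $\gamma_1,\dots,\gamma_L$ is at least $\exp(-Lp\,\Xi^c)$. With $\nu=d+2$, the marginal prior density of $\beta_{j1},\dots,\beta_{jL}$ is
$$\{\sigma\Gamma(\tfrac12)\}^{-Ld}\Big(\frac{\nu}{\nu+L}\Big)^{d/2}\frac{\Gamma_d((\nu+L)/2)}{\Gamma_d(\nu/2)}\det(I+\sigma^{-2}\Delta_j)^{-(\nu+L)/2},$$
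where
$$\Delta_j=\sum_\ell\beta_{j\ell}\beta_{j\ell}^T-\frac1{\nu+L}\Big(\sum_\ell\beta_{j\ell}\Big)\Big(\sum_\ell\beta_{j\ell}\Big)^T.$$
The second factor is at least $e^{-L/2}$. The third is at least one, because $\Gamma$ increases on $[3/2,\infty)$. The matrix $\Delta_j$ is positive semidefinite, with rank at most $\min(L,d)$ and norm at most $L\Xi^c$. Since $(\nu+L)\min(L,d)\le4Ld$, this density is also at least $\exp(-Lp\,\Xi^c)$.

The box has volume $(2\varrho)^{CLd}$, so $\Pi(\mathcal B)\ge\exp(-pM\Xi^c)$.

**Step 4: risk.** Since $Q_{m+1}/Q_m$ is the predictive probability of $Y_{m+1}$, Jensen's inequality on $\mathcal B$ gives
$$n\bar R_n=\mathrm E_0\log\frac{\prod_i\pi^0_{Y_i}(X_i)}{Q_n}\le-\log\Pi(\mathcal B)+n\sup_{\mathcal B}\mathrm{KL}(\pi^0,\pi).\qquad∎$$

### S2.6 Proofs of Theorem 1 and Corollary 1

By convexity, $R_m\ge\mathrm{KL}(\pi^0,\mathrm E_0\hat\pi_m)$. For $m\le n$ and $p\le n$, Lemma 2 allows $\bar H=c\log n$ in Proposition 2(b). This proves the lower bound.

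For the upper bound, choose $V$ of dimension $r\le\kappa^{-1}\log n$ with $D_V\le D(\kappa^{-1}\log n)+\epsilon/3$. Let $\Theta$ be standard normal on $V$, and set
$$\mathbf x^T\xi=\frac{2\rho\,\Theta^Tx-\rho^2|\Theta|^2}{2(1-\rho^2)},\qquad \vartheta=\pi^V(\Theta).\tag{S4}$$
Then $m_\rho(\Theta,x)=e^{\mathbf x^T\xi}/\mathrm E_\xi e^{\mathbf x^T\xi}$ is the density of $N(\rho x_V,(1-\rho^2)I)$ with respect to the law of $\Theta$. Hence $g=T_\rho\pi^V$, and (F4) gives $\|g-\pi^V\|_1\le\Lambda\sqrt{C(1-\rho)}$. Gaussian integration gives
$$\mathrm Ee^{J_1(X)}=\mathrm E\,\mathrm E_\xi m_\rho(\Theta,X)^2=(1-\rho^2)^{-r}.$$

Fix $\eta\le1/2$ with $c\sqrt\eta\le\epsilon/3$, and then $\rho$ with $\Lambda\sqrt{C(1-\rho)}\le\eta$. Proposition 3 applies with $s=1$, $e^J=\eta^{-1}(1-\rho^2)^{-r}$ and $B=O(r+1)$. For large $\kappa$, we have $M=O(n^{\epsilon/2})$ and $\Xi=O(\log^2n)$. Thus $pM\Xi^c/n\le\epsilon/3$ for $n\ge\kappa$, after increasing $\kappa$ if necessary.

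For the corollary, we may assume $a\ge2$. Apply the theorem with $n=\lfloor\exp\{(\log p)^{a+1}\}\rfloor$. The lower bound shows that (i) implies (ii), and the upper bound gives the converse. ∎

### S2.7 Proof of Proposition 4

Take an integer $k>2a$, and let $r=\lfloor\sqrt{\log n}\rfloor$. Write $x=(u,z)$, with $u=(u_1,\dots,u_k)\in(\mathbb R^r)^k$ and $z\in\mathbb R^{r^k}$. Define
$$b(u)=r^{-k/2}u_1\otimes\dots\otimes u_k,\qquad \pi^0_1(x)=\varphi(b(u)^Tz).$$
Since $\mathrm E|\nabla(b^Tz)|^2=k+1$, we have $\pi^0\in\mathcal S_\Lambda$ with $\Lambda^2=k+1$. Moreover, $|b|\to1$ in $L^1$ and $\mathrm Ebb^T=r^{-k}I$.

Any $V$ of dimension at most $(\log n)^a$ lies in a space $W=\mathbb R^{kr}\times V'$ with $\dim V'=o(r^k)$, and $D_V\ge D_W$. Given $X_W$, the variable $b^Tz$ is normal. Its conditional mean has second moment $r^{-k}\dim V'\to0$. Thus $\pi^W_1\to1/2$ in $L^1$, uniformly in $V$. Since $b^Tz$ converges in law to $N(0,1)$, Pinsker's inequality gives $\liminf D((\log n)^a)>0$.

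For the risk, let $\bar b$ be the projection of $b$ on the unit ball. Take the affine function in (S4) on the $u$-space and add $v\,\bar b(\Theta)^Tz$, where $v$ is an independent fair Bernoulli variable. Set $\vartheta=(v,1-v)$. Then $g_1=y/(1+y)$, where
$$y=\mathrm E_\Theta\{m_\rho(\Theta,u)e^{\bar b(\Theta)^Tz}\}.$$
If $u'$ is a $\rho$-correlated copy of $u$, then
$$\mathrm E|y-e^{\bar b(u)^Tz}|\le c\,\mathrm E|b(u')-b(u)|\le c(2-2\rho^k)^{1/2}.$$
Also $\mathrm E|b-\bar b|\to0$. Hence, for fixed $\eta$ and suitable fixed $\rho$, eventually $\|g-\pi^0\|_1\le\eta$.

Finally, $e^{J_1}\le2\mathrm E_\Theta\{m_\rho^2(1+e^{2\bar b(\Theta)^Tz})\}$, whose mean is at most $2(1+e^2)(1-\rho^2)^{-kr}$. Proposition 3 applies with $V=\mathbb R^p$ and $J,B=O(r)$. It gives $\limsup\bar R_n\le c\sqrt\eta$, and $\eta$ is arbitrary. ∎

### S2.8 Proof of Theorem 2

**Part (a).** We have $|\nabla\theta_j|\le2\Lambda$, so $\pi^0\in\mathcal S_{c\Lambda}$. For unit $u\perp V_0$,
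$$|\partial_u\pi^0_j|\le p^{-1/2}\sum_k\Big|\sum_iu_ih_{ki}'(X_i)\Big|.$$
By Hoeffding's inequality, this has sub-Gaussian norm at most $c\Lambda/\sqrt p$. Lemma 2 gives $\bar H=o(\sqrt p)$, so Proposition 2(a) yields $R_m\ge D_{V_0}-o(1)$, uniformly in $m\le n$. The upper bound follows from Theorem 1, since $\dim V_0<C$.

**Part (b).** We first write (3) in the form (2). For $v\in\{0,1\}^{C-1}$, let $\vartheta(v)$ be the unit vector of the first $j$ with $v_j=1$, or of category $C$ if $v=0$. Then
$$\Psi(\theta)=\sum_ve^{v^T\theta}\vartheta(v)\Big/\sum_ve^{v^T\theta}.$$
Take $v$ uniform and $\vartheta=\vartheta(v)$. Suppose that the law of $\xi$ given $v$ satisfies
$$\log\mathrm E_\xi(e^{\mathbf x^T\xi}\mid v)=v^T\theta(x)+W(x)+\varepsilon_v(x),\tag{S5}$$
with $W$ free of $v$. Let $J_{s,v}$ be defined as in (2) from this conditional law. The softmax map is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, and $\sum z_v^{1+s}\le(\sum z_v)^{1+s}$ for $z_v\ge0$. Hence
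$$\|g-\pi^0\|_1\le2\sum_v\mathrm E|\varepsilon_v|,\qquad J_s\le C+\max_vJ_{s,v}.\tag{S6}$$

Fix $\eta$. The centered $C\Lambda$-Lipschitz functions form a compact subset of $L^2(N(0,1))$. The functions $e_t(y)=e^{ty}-e^{t^2/2}$ span a dense subspace of the centered functions. So there are $t_1,\dots,t_K$ and $A_0$, independent of $p$, such that each $\sum_jv_jh_{ji}$ is within $2^{-C}\eta$ in $L^2$ of a sum $\sum_kc_{vik}e_{t_k}$ with $|c_{vik}|\le A_0$.

Given $v$, let $N_{ik}$ be independent Poisson variables with means $\lambda_{vik}=(c_{vik}+A_0)/\sqrt p$. Set
$$\mathbf x^T\xi=\sum_jv_j(a_j+b_j^Tx)+\sum_{i,k}\big\{N_{ik}t_kx_i-\lambda_{vik}(e^{t_k^2/2}-1)\big\}.$$
Then (S5) holds with $W=A_0p^{-1/2}\sum_{i,k}e_{t_k}(x_i)$. The errors in different coordinates are independent and centered, so $\|\varepsilon_v\|_2\le2^{-C}\eta$. By (S6), $\|g-\pi^0\|_1\le\eta$ and
$$0\le J_1(x)\le C+2A_0p^{-1/2}\sum_{i,k}(e^{t_kx_i}-1)^2 .$$
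Markov's inequality allows $J=O(\sqrt p)$. Given $v$, $\sum N_{ik}$ is Poisson with mean $O(\sqrt p)$, so we may take $B=O(\sqrt p)$. Proposition 3 with $V=\mathbb R^p$ gives
$$\bar R_n\le c\sqrt\eta+n^{-1}e^{O(\sqrt p)}.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

### S2.9 Proof of Theorem 3

**Part (a).** As in De et al. (2023), we test against a Hermite polynomial of degree two. A change of covariance then yields the exact constant.

Let $w$ be log-concave, with $0\le w\le1$ and $\alpha=\mathrm Ew>0$. Put $\bar x=\mathrm E(wX)/\alpha$. Jensen's inequality gives $e^{|\bar x|^2}\le\alpha^{-1}\mathrm Ee^{\bar x^TX}$, so $|\bar x|^2\le2\log(1/\alpha)$. By (F1), every orthogonal projection $P$ satisfies
$$\mathrm E\{w(X)(|PX|^2-\operatorname{tr}P)\}\le\alpha|P\bar x|^2\le2\alpha\log(1/\alpha).$$
If $f\le1$ is a sum of $L$ such functions, concavity of $\alpha\log(1/\alpha)$ gives
$$\mathrm E\{f(X)(|PX|^2-\operatorname{tr}P)\}\le2(\mathrm Ef)\log L+2.\tag{S7}$$
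By linearity, (S7) also holds for averages of such sums.

Suppose that $\mathrm E_0\|\hat\pi_n-\pi^0\|_1\to0$ along a subsequence. Let $L=np$ and
$$f_j=\mathrm E_0\mathrm E\Big(\sum_{\ell\le L}\omega_\ell\Psi_{j\ell}\,\Big|\,\mathrm{data}\Big).$$
By Lemma 2 and Markov's inequality, the omitted mass is $O(p^{-1/2})$. Hence $\mathrm E|f_j-\pi^0_j|\to0$.

Fix $t\in\mathbb R$, and let $S=I+tA$ and $\tilde X=SX$. If the $d_i$ are the eigenvalues of $S$, the likelihood ratio of $\tilde X$ to $X$ has second moment
$$\prod_i\{1-(d_i^2-1)^2\}^{-1/2}=O(1).$$
Since the functions are bounded, $f_j(\tilde X)-\pi^0_j(\tilde X)\to0$ in $L^2$.

Apply (S7) to $x\mapsto f_j(Sx)$. We have $\operatorname{Var}|PX|^2\le2p$ and $\log L=\log n+o(\sqrt p)=O(\sqrt p)$. We may therefore replace $f_j$ by $\pi^0_j$ at a cost of $o(\sqrt p)$. Gaussian integration by parts then gives
$$\mathrm E\operatorname{tr}\{PS\,\nabla^2\pi^0_j(\tilde X)\,S\}\le2\,\mathrm E\pi^0_j(\tilde X)\log n+o(\sqrt p).$$
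Here
$$\nabla^2\pi^0_j=\Big(\sum_k\partial_k\Psi_j\Big)A+\sum_{k,k'}(\partial_k\partial_{k'}\Psi_j)\,\nabla\theta_k\nabla\theta_{k'}^T.$$
The second sum contributes $O(1)$, because $\mathrm E|\nabla\theta_k(\tilde X)|^2=O(1)$. Also $\|SAS-A\|_*=O(1)$.

Take $j=1$ with $P$ the projection on the range of $A_+$, and $j=C$ with $P$ the projection on the range of $A_-$. With all functions evaluated at $\tilde X$, we get
$$\begin{aligned}
\operatorname{tr}A_+\ \mathrm E\{\Psi_1\varphi(-\theta_1)\}&\le2\,\mathrm E\Psi_1\,\log n+o(\sqrt p),\\
\operatorname{tr}A_-\ \mathrm E\Big\{\Psi_C\sum_{k<C}\varphi(\theta_k)\Big\}&\le2\,\mathrm E\Psi_C\,\log n+o(\sqrt p).
\end{aligned}\tag{S8}$$

Now $\theta_k(\tilde X)=m+\zeta_k$, where $m=t\|A\|_F^2$ and
$$\zeta_k=a_k+\tfrac12t^2\operatorname{tr}A^3+b_k^TSX+\tfrac12(X^TSASX-\operatorname{tr}SAS).$$
By (F6), $\mathrm Ee^{C|\zeta_k|}\le c_1$ for all large $p$. The constant $c_1$, like $c_2$ and $c_3$ below, is positive and depends only on $C$ and $\Lambda$.

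We use $\varphi(z)\le e^z$, the bound $\varphi(z-u)\ge e^{-u}\varphi(z)$ for $u\ge0$, and Hölder's inequality. For $t<0$, they give
$$\mathrm E\Psi_1\ge c_2e^{m},\qquad \mathrm E\{\Psi_1\varphi(\theta_1)\}\le c_1e^{2m}.$$
For $t>0$, they give
$$\mathrm E\Psi_C\ge c_2e^{-(C-1)m},\qquad \mathrm E\{\Psi_C\varphi(-\theta_k)\}\le c_1e^{-Cm}.$$

Use the first line of (S8) with $t=-T$ and the second with $t=T$. Since $T/\Lambda^2\le|m|\le T\Lambda^2$, the quantities $\mathrm E\Psi_1$ and $\mathrm E\Psi_C$ are bounded away from zero for fixed $T$. Dividing by them yields
$$\underline\tau\,(1-c_3e^{-T/\Lambda^2})\le\log n+o(\sqrt p).$$
As $\underline\tau\asymp\sqrt p$, this contradicts the hypothesis when $T$ is large.

**Part (b).** Choose $\delta\in(0,1/4)$ such that eventually $\bar\tau\le(1-4\delta)\log n$. In particular, $p=O(\log^2n)$.

We use the construction (S5). With $|v|=\sum_jv_j$, let
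$$S_v=|v|A_++(C-1-|v|)A_-,\qquad Z\mid v\sim N(0,S_v),$$
and set
$$\mathbf x^T\xi=\sum_jv_j(a_j+b_j^Tx)-\tfrac12|v|\operatorname{tr}A+Z^Tx .$$
Then (S5) holds with $W=(C-1)x^TA_-x/2$ and $\varepsilon_v=0$. By (S6), $g=\pi^0$ and
$$J_\delta(x)\le C+(1+\delta)\max_vx^TS_vx/2 .$$
Since $\operatorname{tr}S_v/2\le\bar\tau$, (F6) and Markov's inequality give
$$\Pr\{J_\delta(X)>C+(1-2\delta)\log n\}=O(n^{-\delta}).$$
Apply Proposition 3 with $V=\mathbb R^p$, $s=\delta$, $\eta=(\log n)^{-20}$ and $B=O(\sqrt p)$. For large $n$, the set $\mathcal B=\{\mathrm{KL}(\pi^0,\pi)\le c(\log n)^{-10}\}$ has prior mass at least $\exp(-n^{1-\delta})$.

It remains to carry out the usual testing argument. Let $l_n(\pi)=\sum_i\log\{\pi^0_{Y_i}(X_i)/\pi_{Y_i}(X_i)\}$ and $u_n=n/(\log n)^5$. We have $\mathrm E_0\{l_n(\pi)\}_+\le n\,\mathrm{KL}(\pi^0,\pi)+1$. Jensen's inequality on $\mathcal B$ and Markov's inequality therefore show that $\int e^{-l_n}d\Pi\ge e^{-u_n}$ with probability tending to one.

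Let $L=\lceil3u_n\rceil$ and $\mathcal F=\{\sum_{\ell>L}\bar\omega_\ell\le\epsilon/20\}$. Then
$$\Pi(\mathcal F^c)\le20\cdot2^{-L}/\epsilon=o(e^{-u_n}).$$
The functions $x\mapsto\varphi(\mathbf x^T\gamma)$ form a VC-subgraph class of index $O(p)$. Their $L^1$ entropy at radius $\epsilon'$ is thus $O(p\log(e/\epsilon'))$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). The first $L$ components involve $CL$ such functions, and each term $\omega_\ell\Psi_{j\ell}$ has at most $L+C$ factors. Taking $\epsilon'=\epsilon/\{20CL(L+C)\}$ partitions $\mathcal F$ into
$$\exp\{O(Lp\log L)\}=e^{o(n)}$$
sets of $\|\cdot\|_1$-diameter at most $\epsilon/5$.

Consider one of these sets that contains some $\pi'$ with $\|\pi'-\pi^0\|_1>\epsilon$. Under each of its members, the event $\{(x,j):\pi'_j(x)>\pi^0_j(x)\}$ has probability at least $2\epsilon/5$ larger than under $\pi^0$. Hoeffding's inequality gives a test with both error probabilities at most $e^{-2n\epsilon^2/25}$. Taking the maximum of these tests and using Fubini's theorem,
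$$\mathrm E_0\Pi(\|\pi-\pi^0\|_1>\epsilon\mid\mathrm{data})\le o(1)+e^{o(n)-2n\epsilon^2/25}+e^{u_n}\big\{e^{-2n\epsilon^2/25}+\Pi(\mathcal F^c)\big\}\longrightarrow0.\qquad∎$$
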